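\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\one}[1]{\mathbf{1}_{\{#1\}}}

\title{Without advertising, frictions lower prices only through exit when valuations are i.i.d.\ log concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms with equal costs compete once in prices. Valuations are independent draws from one log concave density, unobserved by the firms. A friction is any purchase rule that reacts to a product's price no more than to its valuation, which excludes price advertising. In every equilibrium under every friction, the average price lies on or above the supply curve of the frictionless oligopoly. It can therefore fall below the frictionless level only if consumers exit. No friction raises both consumer and total surplus, and the best friction for consumers is to refuse small gains from trade. Search and switching costs that are independent of valuations never raise total surplus above the frictionless level. This holds for any number of firms and includes mixed, asymmetric and discriminatory equilibria.
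\end{abstract}

A buyer rarely compares all offers and takes the best. She may have to travel to another shop, spend time learning what it sells, or open a new account. She may also overlook a seller, keep a default or misjudge which offer is better. Such frictions are usually thought to soften competition. \cite{heinsalu2021} argues that a switching cost can do the opposite in a one-shot market without advertising, because it drives some buyers out and firms respond by cutting prices. This raises two questions. What else could make a friction lower prices in such a market? And can the price cut ever be large enough to justify keeping the friction?

This paper answers these questions in the standard model of differentiated oligopoly: equal costs, and valuations drawn independently from a common log concave density. Its first results require no model of the friction. They use one restriction on behaviour, which expresses the absence of advertising. If a product's price and the consumer's valuation for it rise by the same amount, then she does not become less likely to buy it. The friction may favour some firms and vary across consumers. Firms may randomise, and may discriminate using any information that is independent of valuations.

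The first result (Theorem~\ref{thm:supply}) is a lower bound on prices. Varying a tax or subsidy in the frictionless market traces out a supply curve, which relates the price firms receive to total sales. Under any friction, the average transaction price is on or above this curve. A friction can thus lower the average price only by reducing total sales, and by no more than a tax causing the same exit would. The bound is exact in the following sense: the single-price outcomes of all frictions together are precisely the points between the supply and demand curves.

The bound has three welfare consequences (Proposition~\ref{prop:welfare}). Whenever consumers gain from a friction, firms lose at least as much. The friction best for consumers is pure exit: take the best offer, but only if its surplus exceeds a threshold. If the firms do not discriminate and use the same pricing strategy, pure or mixed, then no friction raises sales or total surplus.

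The second result (Theorem~\ref{thm:costs}) drops these restrictions on pricing for the two leading frictions. No distribution of search and switching costs that is independent of valuations raises total surplus above the frictionless level, in any equilibrium. Covering all equilibria matters here. With heterogeneous costs, demand is a mixture that need not be log concave, so the usual argument for a pure equilibrium fails. With unequal customer bases, there is no reason for firms to charge equal prices.

The mechanism behind the bound is the following. A consumer who looks at net utility cannot tell a price increase from a worse match. Under log concavity, the frequency of good net utilities falls proportionally the most when the price rises. Demand is therefore most elastic when each sale goes to the best match. Any friction that mismatches consumers makes demand less elastic on average. Exit is different, because it can remove the worst matches.

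\textbf{Empirical implication}

The bound can be tested without measuring the friction. Suppose that eliminating the frictions in a market raises the average price but not total sales. Then the market must depart from the model, for example through advertising, repeated purchase, asymmetric firms or the distribution of valuations.

\subsection*{Literature}
The frictionless benchmark is \cite{perloff1985} with an outside option. Most work on frictions fixes a parametric form and follows a pure equilibrium as the parameter changes \citep{wolinsky1986,anderson1999,armstrong2009}. The starting point of this paper is \cite{heinsalu2021}, who proposes exit as a cause of falling prices. Related static forces appear in \cite{arie2014}, where firms cut prices to compensate switchers, and in \cite{moraga2017}, where search costs change who participates. The present paper shows that in its class of markets, the average price cannot fall below the frictionless level without exit. Section~\ref{sec:ext} also corrects the uniform case of the main theorem of \cite{heinsalu2021}.

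\textbf{Designed frictions.}
The closest recent results point the other way. In \cite{li2026}, a platform that knows valuations shows some consumers only their less preferred product, which can raise consumer surplus, total surplus and sales in a log concave duopoly. In the monopoly version, exclusion can help consumers, but then reduces total surplus. In \cite{lee2026}, a platform lowers prices by sometimes placing the second-best product first and tailoring the search cost. It cannot help consumers if the favourite always comes first. In \cite{armstrong2022}, consumers gain from seeing prices exactly and valuations with noise. The beneficial oligopoly designs either demote a product for being a good match or make price more visible than valuation. The restriction in this paper excludes both.

\textbf{Advertising and multiperiod markets.}
Higher search costs can lower prices when advertised prices direct search \citep{choi2018,haan2018}. Switching costs can lower prices when firms compete for future customers \citep{dube2009,cabral2016}. Neither force is present here.

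\textbf{Other related work.}
Incentives are strongest when rewards follow the likelihood ratio. This idea comes from moral hazard and contests \citep{holmstrom1979,kirkegaard2023}. In particular, \cite{drugov2024} show that with log concave noise, rewarding the best performer above a standard maximises effort in symmetric pure equilibrium. \cite{wolitzky2026} finds a similar purchase rule constrained efficient when sellers choose quality at fixed prices. The proof of Theorem~\ref{thm:supply} adapts the idea to pricing in arbitrary equilibria. Theorem~\ref{thm:costs} needs a further argument to compare unequal prices with equal ones. It uses the known reduction of sequential search to discrete choice \citep{kleinberg2016,armstrong2017,choi2018}.

Section~\ref{sec:model} defines frictions, Section~\ref{sec:results} proves the main results, and Section~\ref{sec:ext} examines the assumptions.

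\section{Buying with frictions but without advertising}
\label{sec:model}

There are $n\geq2$ firms with the same constant marginal cost. Prices and valuations are measured net of this cost. A unit mass of consumers each buy at most one unit, and exit yields zero. A consumer's valuations $v=(v_1,\dots,v_n)$ are independent draws from a log concave pdf $f$. It is positive on $(\underline v,\overline v)$ and zero outside its closure, with $\overline v>0$. The endpoints may be infinite, and $f$ is taken to be right-continuous.

Write $F$ for the cdf, $S=1-F$, $h=f/S$ and $\rho=f/F$. Log concavity has the following standard consequences \citep[see][]{bagnoli2005}. The pdf is bounded and has a finite mean. The hazard rate $h$ weakly increases on $(-\infty,\overline v)$ and $\rho$ weakly decreases on $(\underline v,\infty)$. For $\epsilon>0$, the ratio $f(x+\epsilon)/f(x)$ weakly decreases on the support.

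Each consumer also has a type $\theta$, independent of $v$. Each firm observes a signal that is a function of $\theta$, possibly a constant one. The firms simultaneously set prices $P_i\geq0$, randomising independently given their signals. Thus $(P,\theta)$ is independent of $v$. Let $e_i$ be the $i$th unit vector.

\begin{defi}
\label{def:friction}
A \emph{friction} consists of measurable purchase probabilities $q_i(v,P,\theta)\geq0$ and a nonnegative cost borne by the consumer. The probabilities satisfy $\sum_iq_i\leq1$, $q_i=0$ when $v_i<P_i$, and the \emph{no-advertising condition}
\begin{align}
\label{NA}
q_i(v+\epsilon e_i,P+\epsilon e_i,\theta)\geq q_i(v,P,\theta)
\end{align}
for all $i,P,\theta$, all $\epsilon>0$ and almost all $v$ such that $v$ and $v+\epsilon e_i$ are in the support. An \emph{equilibrium} is a Bayes--Nash equilibrium of the game in which firm $i$ earns $\E[P_iq_i]$. It is \emph{single-price} if all firms always charge the same deterministic price.
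\end{defi}

If consumers optimise, then $q$ is their equilibrium strategy, which may depend on the prices they expect. Any rule that depends only on $v-P$ and $\theta$ satisfies~(\ref{NA}) with equality. Examples are defaults, limited consideration and noisy comparison of net utilities. The inequality also allows consumers to underweight prices, or to see valuations before paying to see a price, as in \cite{heinsalu2020}.

Total sales are $Q=\E\sum_iq_i$ and industry profit is $\Pi=\E\sum_iq_iP_i$. The average price is $\overline P=\Pi/Q$. Consumer surplus $CS$ is $\E\sum_iq_i(v_i-P_i)$ minus the expected cost of the friction. Total surplus is $W=CS+\Pi$.

Under \emph{pure exit} with threshold $r\geq0$, the consumer buys the product with the highest $v_i-P_i$ if this is at least $r$, exits otherwise, and bears no cost. Firms face the same demand as under a tax of $r$ on buyers. The \emph{frictionless market} is the case $r=0$.

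\textbf{Search and switching costs.}
In this special case, $\theta$ specifies for each firm an inspection cost $\gamma_i\in[0,\infty]$ and a switching cost $s_i\in[0,\infty)$. Their joint distribution is arbitrary. The consumer knows $\theta$. She pays $\gamma_i$ to learn $(v_i,P_i)$, which she must do before buying from $i$. Buying yields $u_i=v_i-P_i-s_i$. Inspection is sequential with free recall, and she expects uninspected firms to follow their equilibrium strategies. The model of \cite{heinsalu2021} with identical firms has $\gamma=0$, $s_i=0$ at the initial firm and $s_i=s$ elsewhere, with any initial shares. The model of \cite{wolinsky1986} has $s_i=0$ for all $i$.

The reservation value $z_i$ solves $\E[(u_i-z_i)^+\mid\theta]=\gamma_i$, with $z_i=\infty$ if $\gamma_i=0$ and $z_i=-\infty$ if $\gamma_i=\infty$. The consumer follows the optimal rule of \cite{weitzman1979}, with any tie-breaking. She inspects in decreasing order of $z_i$ until the best option in hand, including exit, beats all remaining $z_i$, and then takes that option. Define the \emph{effective values}
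\begin{align}
\label{effective}
y_i=\min\{v_i-P_i-s_i,\,z_i\},\qquad y_0=0,
\end{align}
where option $0$ is exit. Under this rule, the chosen option has the highest effective value, and the expected payoff net of all costs is $\E\max_{0\leq i\leq n}y_i$ \citep{kleinberg2016,armstrong2017,choi2018}.

\section{The response of prices and surplus to frictions}
\label{sec:results}

For $Q\in(0,1]$, define
\begin{align*}
&X(Q)=F^{-1}\big((1-Q)^{1/n}\big),\qquad T_Q=\max\{X(Q),v_2,\dots,v_n\},\\
&M(Q)=n\,\E f(T_Q),\qquad m(Q)=Q/M(Q),
\end{align*}
with $X(1)=\underline v$. The function $X$ is the frictionless inverse demand, and $n\E S(T_Q)=Q$. The function $M$ is the density of marginal consumers, summed over firms. The first lemma collects standard facts about the benchmark. It shows that $m$ is the oligopoly's \emph{supply curve}.

\begin{lemma}
\label{lem:benchmark}
The function $M$ is positive, continuous and concave, and $m$ is weakly increasing. For $Q<1$, $M(Q)\geq Qh(X(Q))$, and almost everywhere $M'(Q)=-f'(X(Q))/f(X(Q))$.

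Under pure exit, a price $P$ with $Q=1-F(P+r)^n>0$ is a single-price equilibrium iff $P=m(Q)$. The frictionless market has exactly one single-price equilibrium.
\end{lemma}
\begin{proof}
Positivity is clear, and continuity follows from bounded convergence. For $Q<1$ and $x=X(Q)$,
\[
M=nf(x)F(x)^{n-1}+n\int_x^{\overline v}f\,dF^{n-1}.
\]
This is locally Lipschitz in $x$ with derivative $nf'(x)F(x)^{n-1}$, while $dQ/dx=-nf(x)F(x)^{n-1}$. The formula for $M'$ follows. It weakly decreases in $Q$, so $M$ is concave. For a positive concave function on $(0,1]$, the ratio $M(Q)/Q$ weakly decreases. The lower bound on $M$ follows from $f(T_Q)\geq h(x)S(T_Q)$.

Under pure exit, a firm that charges $P'$ while its rivals charge $P$ has demand
\[
\Pr\big(v_1-P'\geq\max\{r,v_2-P,\dots,v_n-P\}\big)=\E S(T_Q+P'-P).
\]
The event is convex in $(v,P')$, and marginals of log concave functions are log concave \citep{prekopa1973}. Hence demand is log concave in $P'$, as in \cite{caplin1991}. Log profit is strictly concave, and its derivative at $P'=P$ is
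\begin{align}
\label{slope}
1/P-1/m(Q).
\end{align}
This proves the equilibrium condition.

Let $r=0$. A price $P\geq\overline v$ is not an equilibrium. On $[0,\overline v)$, the function $P-m(1-F(P)^n)$ is continuous, strictly increasing and negative at zero. It is positive near $\overline v$, because there $m\leq1/h(P)$ and $Ph(P)\to\infty$. It therefore has exactly one zero.
\end{proof}

Denote the outcomes of this frictionless equilibrium by $P^0$, $Q^0$, $CS^0$ and $W^0$. Then $m(Q^0)=P^0\leq X(Q^0)$, with equality if $Q^0<1$. The first main theorem compares every friction with the supply curve.

\begin{thm}
\label{thm:supply}
Let valuations be i.i.d.\ with a log concave density.
\begin{enumerate}[(a)]
\item In every equilibrium with $Q>0$ under every friction,
\begin{align}
\label{bound}
\E\sum_i\frac{q_i}{P_i}\leq M(Q)\qquad\text{and}\qquad\overline P\geq m(Q),
\end{align}
where $0/0=0$. In particular, $\overline P<P^0$ implies $Q<Q^0$.
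\item Some friction has a single-price equilibrium with price $P$ and sales $Q>0$ iff $m(Q)\leq P\leq X(Q)$. The points of this set with $P=m(Q)$ are attained by pure exit.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix $\epsilon>0$ and let $\ell(x)=1-f(x+\epsilon)/f(x)$, which weakly increases on the support. Write $q_i$ for $q_i(v,P,\theta)$. Substituting $v_i+\epsilon$ for the integration variable $v_i$ and using~(\ref{NA}) gives
\[
\E[q_i(v,P+\epsilon e_i,\theta)\mid P,\theta]\geq\E[q_i\,(1-\ell(v_i))\mid P,\theta].
\]
Raising the price by $\epsilon$ is not profitable, so
\[
(P_i+\epsilon)\,\E[q_i(v,P+\epsilon e_i,\theta)\mid P_i]\leq P_i\,\E[q_i\mid P_i].
\]
Divide by $P_i+\epsilon$, combine the two inequalities, take expectations and sum over the firms:
\begin{align}
\label{incentive}
\E\sum_i\frac{\epsilon\, q_i}{P_i+\epsilon}\leq\E\sum_iq_i\,\ell(v_i).
\end{align}

Let $v^*=\max_iv_i$. The weights $\sum_iq_i$ and $\one{v^*\geq X(Q)}$ both lie in $[0,1]$ and have mean $Q$. The second is concentrated on the highest values of $\ell(v^*)$. Therefore
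\begin{align}
\label{rearrange}
\E\sum_iq_i\,\ell(v_i)\leq\E\Big[\ell(v^*)\sum_iq_i\Big]\leq\E\big[\ell(v^*)\one{v^*\geq X(Q)}\big].
\end{align}
By symmetry, the last term equals
\[
n\,\E[\ell(v_1)\one{v_1\geq T_Q}]=n\,\E[S(T_Q)-S(T_Q+\epsilon)].
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence on the left of~(\ref{incentive}) and bounded convergence in the last expression give the first inequality in~(\ref{bound}). In particular, no sales occur at price zero. The Cauchy--Schwarz inequality gives $Q^2\leq\Pi M(Q)$, which is the second inequality. If $Q\geq Q^0$, then $\overline P\geq m(Q)\geq m(Q^0)=P^0$.

(b) The lower bound on $P$ is part (a). The upper bound holds because no consumer pays more than her valuation, so $Q\leq1-F(P)^n$.

Conversely, let $m(Q)\leq P\leq X(Q)$ and $r=X(Q)-P$. Let the consumer replace each price $P_i$ by $\max\{P_i,P\}$ and then apply pure exit with threshold $r$. This rule satisfies Definition~\ref{def:friction}, and it yields sales $Q$ when all firms charge $P$. A price cut gains no sales. A price increase is unprofitable, because log profit is concave above $P$ and~(\ref{slope}) is nonpositive. If $P=m(Q)$, then Lemma~\ref{lem:benchmark} shows that pure exit itself supports $P$.
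\end{proof}

To interpret the proof, note that the right side of~(\ref{incentive}) bounds the sales lost through a price increase. A friction can weaken this deterrent in two ways, one for each inequality in~(\ref{rearrange}). It can send a consumer to the wrong firm, or it can make the wrong consumers exit. Pure exit does neither.

The next result turns the price bound into welfare comparisons.

\begin{prop}
\label{prop:welfare}
Let valuations be i.i.d.\ with a log concave density.
\begin{enumerate}[(a)]
\item In every equilibrium under every friction, $Q\leq Q^0$ implies $W\leq W^0$, and $Q>Q^0$ implies $CS<CS^0$. Hence $CS\geq CS^0$ implies $W\leq W^0$.
\item The greatest consumer surplus over all frictions and all their equilibria is
\begin{align}
\label{best}
\max_{0<Q\leq Q^0}\Big\{\int_0^QX(t)\,dt-Q\,m(Q)\Big\},
\end{align}
and pure exit attains it.
\item If the firms observe no signals and all use the same pure or mixed strategy in equilibrium, then $Q\leq Q^0$ and $W\leq W^0$ under every friction.
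\end{enumerate}
\end{prop}
\begin{proof}
(a) The argument for~(\ref{rearrange}), with $\ell$ replaced by the identity, gives $W\leq\int_0^QX(t)\,dt$. The frictionless equilibrium attains this bound at $Q^0$, and $X>0$ on $(0,Q^0]$. This proves the first claim. If $Q>Q^0$, then $\Pi\geq QP^0$ by Theorem~\ref{thm:supply}, and $X<P^0$ on $(Q^0,Q]$. Thus
\[
CS\leq\int_0^Q[X(t)-P^0]\,dt<\int_0^{Q^0}[X(t)-P^0]\,dt=CS^0.
\]

(b) The expression in braces is continuous, tends to zero as $Q\downarrow0$, and equals $CS^0>0$ at $Q^0$. The maximum therefore exists. It bounds $CS$ by~(\ref{bound}) and part (a). For $Q\leq Q^0$ we have $m(Q)\leq P^0\leq X(Q)$, so pure exit with threshold $X(Q)-m(Q)$ attains the expression in braces.

(c) Suppose $Q>Q^0$, so that $Q^0<1$. By~(\ref{bound}), some firm earns a positive profit, so the common price distribution has no atom at zero. Firm $i$ earns the same profit $\pi_i$ at almost every price it uses, and sells $\pi_i/P_i$ there. Hence $Q=\Pi\,\E[1/P_1]$, which gives $\E[1/P_1]=1/\overline P\leq1/P^0$.

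Let $\alpha=P^0h(P^0)$, which is at most $1$ by Lemma~\ref{lem:benchmark}. For $t>0$, concavity of $\log S$, convexity of the exponential and $e^{t-1}\geq t$ imply
\[
\frac{S(tP^0)}{S(P^0)}\leq e^{\alpha(1-t)}\leq1-\alpha+\alpha e^{1-t}\leq1-\alpha+\frac{\alpha}{t}.
\]
Taking $t=P_1/P^0$ yields $\E S(P_1)\leq S(P^0)$. Prices are independent across firms, so $Q\leq1-(\E F(P_1))^n\leq Q^0$, a contradiction. Part (a) then gives $W\leq W^0$.
\end{proof}

For example, a duopoly with valuations uniform on $[0,1]$ has $X(Q)=\sqrt{1-Q}$ and $m(Q)=Q/2$. The maximum in~(\ref{best}) is at $Q=(\sqrt5-1)/2$. The best friction lowers the price from $0.414$ to $0.309$ and raises consumer surplus from $0.276$ to $0.318$.

\textbf{Total surplus under search and switching costs.}
Proposition~\ref{prop:welfare}(c) relies on firms pricing alike. Otherwise one cheap firm might bring in many buyers while expensive firms keep the average price high. The rest of this section shows that search and switching costs cannot raise total surplus in this way. The method is to attach a multiplier to~(\ref{bound}) and maximise the resulting Lagrangian over all prices, switching costs and reservation values.

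If $Q^0=1$, then the frictionless market is first best, so assume $Q^0<1$. Then $P^0\in(\underline v,\overline v)$ and $P^0h(P^0)\leq1$. The monopoly price $P^m\in[P^0,\overline v)$ solves $P^mh(P^m)=1$. Let $\psi=-f'(P^0)/f(P^0)$, using the right derivative. The right derivative of $\log h$ at $P^0$ is $h(P^0)-\psi\geq0$, so $\psi\leq1/P^m$. The hazard rate of $\max_iv_i$ is
\[
h_n=\frac{nfF^{n-1}}{1-F^n}=h\cdot\frac{nF^{n-1}}{1+F+\dots+F^{n-1}},
\]
which weakly increases. Define a multiplier $\kappa$ and a \emph{weight} $\lambda(p)$ on a sale at price $p\in(0,P^m]$ by
\[
\kappa=\frac{P^0h_n(P^0)}{(P^0)^{-2}+h_n(P^0)(1/P^0-\psi)}>0,\qquad\lambda(p)=p+\kappa\Big(\psi-\frac1p\Big).
\]
These definitions imply, for $p\in(0,P^m]$,
\begin{align}
\label{weights}
\lambda(p)\leq p,\quad h(p)\leq\frac1{P^m},\quad\lambda'(p)=1+\frac{\kappa}{p^2},\quad\lambda(P^0)h_n(P^0)=\frac{\kappa}{(P^0)^2}.
\end{align}
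In particular, $\lambda(P^m)\geq\lambda(P^0)>0$.

Take any deterministic $p\in(0,P^m]^n$, $s\in[0,\infty)^n$ and $z\in[-\infty,\infty]^n$. Let $y_i=\min\{v_i-p_i-s_i,z_i\}$ and $\lambda_i=\lambda(p_i)$, with $y_0=\lambda_0=0$. The \emph{winner} $J$ is the option with the highest $y_i$. Ties go to the highest weight and then to the lowest label. Define
\[
\Phi(p,s,z)=\E[y_J+\lambda_J].
\]
The next lemma shows that the frictionless equilibrium maximises $\Phi$.

\begin{lemma}
\label{lem:equal}
If $Q^0<1$, then $\Phi(p,s,z)\leq CS^0+\lambda(P^0)Q^0$ for all such $(p,s,z)$.
\end{lemma}
\begin{proof}
\emph{Step 1: choice of a maximiser.}
Raising a weight at fixed effective values cannot reduce $\Phi$. Nor can raising the effective value of a firm whose weight is at least that of every other option, such as a firm with price $P^m$.

Raise $p_i$ and lower $s_i$ by equal amounts until $s_i=0$ or $p_i=P^m$. In the latter case, set $s_i=0$. A firm that wins with probability zero can be removed without changing $\Phi$, and then reinserted with $p_i=P^m$, $s_i=0$ and $z_i=\infty$. This applies to every firm with $z_i<0$. None of these changes reduces $\Phi$, so we may take $s=0$ and $z\geq0$.

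Set $\lambda(0)=-\infty$. For each $v$, the integrand $y_J+\lambda_J$ is upper semicontinuous on the compact set $[0,P^m]^n\times[0,\infty]^n$, because ties go to the highest weight. It is bounded above by the integrable function $\max_iv_i^++P^m$. By Fatou's lemma, $\Phi$ is upper semicontinuous, so its maximisers form a nonempty compact set. Choose a maximiser with the greatest $\sum_ip_i$ and, subject to this, the greatest $\sum_i\arctan z_i$.

By this choice, every firm with $p_i<P^m$ wins with positive probability. Since the maximum is finite, all prices are positive. Label the firms so that $a=p_1\leq\dots\leq p_n=b$. If $a=P^m$, go to Step 5. Steps 2--4 assume $a<P^m$.

Let $Y_i$ and $\Lambda_i$ be the effective value and weight of the winner when firm $i$ is removed. They are independent of $v_i$, and $\Phi=\E[Y_i+\Lambda_i]+\E[V_i(y_i)\one{y_i\geq0}]$, where
\[
V_i(y)=\E\big[(y-Y_i+\lambda_i-\Lambda_i)\one{Y_i<y}+(\lambda_i-\Lambda_i)^+\one{Y_i=y}\big].
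\]

\emph{Step 2: the cheapest firm has $z_1=\infty$.}
For $y>0$, let $H_i(y)=\Pr(Y_i\leq y)=\prod_{k\neq i:\,z_k>y}F(y+p_k)$. Away from zero and the other firms' reservation values, $V_i$ is locally Lipschitz. Almost everywhere,
\begin{align}
\label{Vprime}
V_i'(y)=H_i(y)\Big[1-\sum_{k\neq i:\,z_k>y}(\lambda_k-\lambda_i)\rho(y+p_k)\Big],
\end{align}
where the right side is read as zero if $H_i(y)=0$.

Suppose $0<z_1<\infty$. Let $i$ be a highest-priced firm among those with $z_i=z_1$. On the event $Y_i=z_1$ we have $\Lambda_i\leq\lambda_i$ almost surely, so $V_i$ is right-continuous at $z_1$. By the choice of the maximiser, raising $z_i$ slightly must strictly reduce $\Phi$. Hence~(\ref{Vprime}) is negative at some $y^*>z_1$, so that
\[
\sum_{k:\,z_k>y^*}(\lambda_k-\lambda_i)\rho(y^*+p_k)>1.
\]
Firm $1$ has the lowest weight among the firms, and $\rho$ weakly decreases. The sum in~(\ref{Vprime}) for firm $1$ therefore exceeds $1$ at every $y<z_1$ with $H_1(y)>0$. Thus $V_1'\leq0$ almost everywhere on $(0,z_1)$. The function $V_1$ also has no upward jumps on $[0,z_1]$, because $\Lambda_1\geq\lambda_1$ whenever $Y_1>0$, and $V_1(0)\geq V_1(0+)$. So $V_1\leq V_1(0)$ on $[0,z_1]$, and lowering $z_1$ to zero cannot reduce $\Phi$.

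Consequently, if $z_1<\infty$, then there is a maximiser with the same prices and $z_1=0$. There, firm $1$ contributes
\[
\E\big[S(p_1)(\lambda(p_1)-\Lambda_1)^+\one{Y_1=0}\big].
\]
When $Y_1=0$, exit is among the best remaining options, so $\Lambda_1\geq0$. By~(\ref{weights}), $\lambda'\geq1\geq(\lambda-\Lambda_1)h$ on $(0,P^m]$, so the contribution weakly increases in $p_1$. Raising $p_1$ to $P^m$ yields a maximiser with a greater sum of prices, a contradiction.

\emph{Step 3: first order conditions.}
If $z_i=\infty$, then firm $i$ contributes
\[
\E\Big[\int_{p_i+Y_i}^\infty S(x)\,dx+(\lambda(p_i)-\Lambda_i)S(p_i+Y_i)\Big].
\]
Let $D_i=\E S(p_i+Y_i)$ be its probability of winning. The right derivative of $\Phi$ in $p_i$ is
\begin{align}
\label{foc}
\kappa D_i/p_i^2-\E[(\lambda_i-\Lambda_i)f(p_i+Y_i)].
\end{align}
The left derivative is the same with $f$ replaced by its left limit.

For firm $1$, (\ref{foc}) is nonpositive. Also, $\Lambda_1\geq\lambda_1$ whenever another firm has $y_k\geq0$. Hence
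\[
0<\kappa D_1/a^2\leq\lambda_1f(a)\prod_{k>1}F(p_k).
\]
It follows that $f(a)>0$, that $K=\prod_{1<k<n}F(p_k)>0$, and that all firms have positive weights. Firm $n$ then has the highest weight of all options, so $z_n=\infty$ by Step 1.

\emph{Step 4: all prices are equal.}
Suppose $a<b$. Then $\underline v\leq a<b<\overline v$, so $f$ is positive and continuous at $b$. Define
\[
\Delta=\lambda_n-\lambda_1>b-a,\qquad\tau=\frac{S(b)}{S(a)},\qquad I=\int_0^\infty f(a+y)f(b+y)\,dy.
\]
Consider the event that $y_k<0$ for all $1<k<n$, which has probability $K$. Outside it, the integrand in~(\ref{foc}) is nonpositive for firm $1$ and nonnegative for firm $n$. Neither raising $p_1$ nor lowering $p_n$ increases $\Phi$, so
\begin{align}
\label{low}
\kappa D_1/a^2&\leq K[\lambda_1f(a)F(b)-\Delta I],\\
\label{high}
\kappa D_n/b^2&\geq K[\lambda_nf(b)F(a)+\Delta I].
\end{align}
Because $h$ weakly increases, $S(b+y)\leq\tau S(a+y)$ for $y\geq0$. Moreover, $Y_n$ first order stochastically dominates $Y_1$, because it involves $v_1-a$ in place of $v_n-b$. Thus $D_n\leq\tau D_1$. The right side of~(\ref{high}) is therefore at most $\tau$ times the right side of~(\ref{low}). Using $\lambda_n\geq\lambda_1>0$ and $f(b)\geq\tau f(a)$, this gives
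\begin{align}
\label{upperI}
(1+\tau)\Delta I\leq\lambda_1\tau f(a)[F(b)-F(a)]\leq P^mf(a)S(b)(1-\tau).
\end{align}

For a lower bound on $I$, monotonicity of $h$ yields
\begin{align*}
S(a)S(b)&=\int_0^\infty[S(a+y)f(b+y)+f(a+y)S(b+y)]\,dy\\
&\leq\Big(\frac1{h(a)}+\frac1{h(b)}\Big)I.
\end{align*}
Hence $I\geq f(a)f(b)/[h(a)+h(b)]\geq P^mf(a)f(b)/2$. Substituting this into~(\ref{upperI}) gives
\[
\frac{\Delta\, h(b)}2\leq\frac{1-\tau}{1+\tau}=\tanh\Big(\frac12\int_a^bh(x)\,dx\Big)\leq\frac{(b-a)h(b)}2.
\]
This contradicts $\Delta>b-a$.

\emph{Step 5: the common price.}
All firms now have the price $a$, and $\lambda(a)>0$. By Step 1, all have $z_i=\infty$. Thus $\Phi=\phi(a)$, where
\begin{align*}
\phi(x)&=\int_x^\infty[1-F(t)^n]\,dt+\lambda(x)[1-F(x)^n],\\
\phi'(x)&=[1-F(x)^n]\,[\kappa/x^2-\lambda(x)h_n(x)].
\end{align*}
On the interval where $\lambda>0$, the last bracket strictly decreases. It vanishes at $P^0$ by~(\ref{weights}). Therefore $\phi(a)\leq\phi(P^0)=CS^0+\lambda(P^0)Q^0$.
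\end{proof}

The second main theorem follows by applying the lemma to each consumer type and each realisation of prices.

\begin{thm}
\label{thm:costs}
Let valuations be i.i.d.\ with a log concave density. For every $n\geq2$ and every joint distribution of inspection costs, switching costs and firms' signals that is independent of valuations, every equilibrium satisfies $W\leq W^0$.
\end{thm}
\begin{proof}
First, the consumer's rule is a friction. Fix $\theta$, the valuations and prices of the rivals of firm $i$, and any randomisation used to break ties. Whether the consumer inspects $i$ does not depend on $(v_i,P_i)$. Suppose she does, and let $Y=\max_{j\neq i}y_j\geq0$, including exit. If $u_i<Y$, then $y_i$ is not the highest effective value, so she does not buy from $i$. Now let $u_i>Y$. A firm $j$ inspected before $i$ has $z_j\geq z_i\geq u_j$, and a firm inspected after $i$ has $z_j\geq u_i>y_j$. In both cases $u_j=y_j\leq Y<u_i$, so she buys from $i$.

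Thus, apart from ties of probability zero, she buys from $i$ iff $v_i-P_i>T$, for a threshold $T\in[0,\infty]$ that does not depend on $(v_i,P_i)$. Definition~\ref{def:friction} is satisfied.

The claim is immediate if $Q=0$ or $Q^0=1$, so assume neither. Given its signal, firm $i$ earns $\E[P_iS(P_i+T)]$. For $P_i>P^m$, the integrand strictly decreases in $P_i$ as long as it is positive, because $h(P_i+T)>1/P_i$. Hence no sales occur at prices above $P^m$. By~(\ref{bound}), none occur at price zero.

By~(\ref{bound}) and the concavity of $M$,
\[
\E\sum_i\frac{q_i}{P_i}\leq M(Q^0)+\psi(Q-Q^0)=\frac{Q^0}{P^0}+\psi(Q-Q^0).
\]
Adding $\kappa$ times the slack in this inequality to $W=CS+\E\sum_iq_iP_i$ gives
\begin{align}
\label{lagrange}
W\leq\E\Big[\max_{0\leq i\leq n}y_i+\sum_iq_i\lambda(P_i)\Big]+\kappa\Big(\frac1{P^0}-\psi\Big)Q^0,
\end{align}
where terms with $q_i=0$ are zero.

Condition on $(P,\theta)$. This fixes $s$ and $z$ in~(\ref{effective}) and leaves the distribution of $v$ unchanged. A firm with $P_i\notin(0,P^m]$ is almost surely not chosen, so giving it price $P^m$ and $z_i=-\infty$ does not change the bracket in~(\ref{lagrange}). The chosen option has the highest effective value, so the bracket is at most $y_J+\lambda_J$. Lemma~\ref{lem:equal} now gives
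\[
W\leq CS^0+\lambda(P^0)Q^0+\kappa\Big(\frac1{P^0}-\psi\Big)Q^0=CS^0+P^0Q^0=W^0.\qedhere
\]
\end{proof}

Step 4 contains the main economic trade-off. Spreading prices apart can increase sales, since a consumer needs only one acceptable offer. It also diverts consumers who would have bought anyway to a cheaper product that they value less. The integral $I$ measures this diversion, and below the monopoly price it is large enough to outweigh the gain. Step 2 closes a second route, which is to prevent diversion by making the cheap firm a last resort. Such a firm serves only consumers with no other option, and the Lagrangian is then at least as high if it charges the monopoly price.

\section{Extensions and discussion}
\label{sec:ext}

\textbf{The uniform duopoly.}
Take the model of \cite{heinsalu2021} with two firms, equal initial shares, gross valuations uniform on $[0,1]$ and marginal cost $c\in[0,1)$. At a common gross price $p<1-s$, total sales are $1-p(p+s)$ and the total density of marginal consumers is $2-s$. The first order condition $(p-c)(2-s)=1-p(p+s)$ gives
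\[
p=\sqrt{2+c(2-s)}-1.
\]
This is an equilibrium for small $s$. Near $p$, a firm's demand has slope close to $-1$ and second derivative at most $1$, so profit is concave there. Distant deviations are unprofitable by continuity from $s=0$.

If $c>0$, then the price falls in $s$, which confirms the exit effect. Sales $(p-c)(2-s)$ also fall, as Theorem~\ref{thm:supply} requires. If $c=0$, then the price is constant, so the strict decrease stated in Theorem 4 of that paper fails. The calculation there appears to omit the drop of the density at the top of its support. The monopoly price $(1+c)/2$, reached at large $s$, is above the frictionless price for every $c$.

\textbf{Without log concavity.}
\cite{chen2008} show that a duopoly can charge more than a monopoly when the hazard rate decreases. The next result shows that, under regularity conditions, any failure of log concavity among the valuations of buyers overturns Theorem~\ref{thm:supply}. Let $\pi(P',P)$ be a firm's frictionless profit when it charges $P'$ and its rivals charge $P$. Call $P^0$ \emph{regular} if it is the unique best response to itself, and $\pi_{11}<0$ and $\pi_{11}+\pi_{12}<0$ at $(P^0,P^0)$.

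\begin{prop}
\label{prop:converse}
Let $f$ be positive and twice continuously differentiable on $\mathbb R$, with a finite mean and integrable $f'$ and $f''$. Suppose the frictionless market has a regular equilibrium price $P^0$, and $\log f$ is not concave on $(P^0,\infty)$. Then some friction has a single-price equilibrium with $P<P^0$ and $Q>Q^0$.
\end{prop}
\begin{proof}
Choose an open interval $U\subset(0,\infty)$ such that $-f'/f$ strictly decreases on $P^0+U$. Let a fraction $\eta$ of consumers confuse net utilities in $U$. If the best net utility is in $U$, they choose uniformly among the offers with net utility in $U$. All other choices are frictionless. The average rule $q^\eta$ depends only on $v-P$, so it satisfies~(\ref{NA}). A firm's demand is
\[
\int q_1^\eta(u)f(u_1+P')\prod_{j>1}f(u_j+P)\,du,
\]
which is affine in $\eta$ and twice continuously differentiable in the prices.

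At $(P^0,P^0)$, demand equals $Q^0/n$ for all $\eta$. Its own-price derivative there is $\frac1n\E\sum_iq_i^\eta f'(v_i)/f(v_i)$. This strictly decreases in $\eta$, because confusion moves sales to lower valuations in $P^0+U$. By the Implicit Function Theorem, the symmetric first order condition has a solution $P(\eta)<P^0$ for small $\eta>0$, and $P(\eta)\to P^0$ as $\eta\downarrow0$.

For small $\eta$, profit against $P(\eta)$ is strictly concave on a fixed neighbourhood of $P^0$. It converges to $\pi(\cdot,P^0)$ uniformly on compact sets, and is bounded by $P'S(P')$, which tends to zero as $P'\to\infty$. Uniqueness of the frictionless best response then rules out deviations outside the neighbourhood. So $P(\eta)$ is an equilibrium, with sales $1-F(P(\eta))^n>Q^0$.
\end{proof}

\textbf{Correlated valuations.}
Independence can be dropped when there is no exit. Call the market \emph{covered} if $\sum_iq_i=1$ always, without the requirement $v_i\geq P_i$.

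\begin{prop}
\label{prop:correlated}
Let the market be covered, and let $v$ have a joint pdf $g$ that is positive on $\mathbb R^n$, log concave and invariant under permutations. In every equilibrium under every rule satisfying~(\ref{NA}), the average price is at least the frictionless single-price equilibrium price.
\end{prop}
\begin{proof}
Let $D(\epsilon)=\Pr(v_1-\epsilon\geq\max_{j>1}v_j)$. By symmetry, $v_1-\max_{j>1}v_j$ is distributed as $v_1-v_2$ conditional on the convex event $v_2=\max_{j>1}v_j$. It therefore has a positive log concave pdf on $\mathbb R$. The frictionless price is thus given by $1/P^0=-nD'(0)$.

If $v_j\geq v_i$, then $v+\epsilon e_i$ is a convex combination of $v+\epsilon e_j$ and the vector obtained from the latter by swapping coordinates $i$ and $j$. Hence $g(v+\epsilon e_i)\geq g(v+\epsilon e_j)$. Let $j(v)$ be the firm with the highest valuation. The deviation and substitution in the proof of Theorem~\ref{thm:supply} give
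\[
\E\sum_i\frac{q_iP_i}{P_i+\epsilon}\geq\E\int\sum_iq_i\,g(v+\epsilon e_i)\,dv\geq\int g(v+\epsilon e_{j(v)})\,dv=nD(\epsilon).
\]
Subtract both sides from $1=nD(0)$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\E\sum_iq_i/P_i\leq1/P^0$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\textbf{Discussion.}
In the markets studied here, an average price below the frictionless level is no evidence that a friction improves the market. It means that fewer consumers buy, and the firms then lose more than the consumers gain. A regulator who can eliminate search and switching costs at no cost, and who values total surplus, needs to know neither their distribution nor which equilibrium the firms currently play.

The results have three limits. They compare each friction with the frictionless market, and do not show that every partial reduction of a friction helps. For frictions other than search and switching costs, total surplus is shown to be at most $W^0$ only under the conditions of Proposition~\ref{prop:welfare}(a) or (c). Finally, firms have equal costs and equally attractive products. When they differ in these respects, frictionless markups already misallocate consumers, and a friction might partly correct this.

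\end{document}
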